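\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cop}{{\cal COP}(p)}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\corank}{\operatorname{corank}}

\begin{document}

\title{The Least Order of a Copositive Matrix with a Given Minimal Zeros Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero set of a copositive matrix is a union of polytopes indexed by the maximal cliques of its minimal zeros graph. Kostyukova and Tchemisova showed that every graph with $n$ vertices is the minimal zeros graph of a matrix of order $n$.

We ask how far this order can be reduced. For graphs with at most $n$ vertices and at most $m\geq n$ edges, we prove that the order needed in the worst case is $\min\{n,m^{2/3}\}$, up to a factor $O(\log^2 m)$. For graphs of maximum degree $\Delta\geq n^{1/3}$, it is $\sqrt{n\Delta}$, up to logarithmic factors. The lower bounds rest on a structural property of zeros: if the graph has well distributed cliques of many sizes, but no large clique, then the minimal zeros become sparse after a linear change of coordinates.
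\end{abstract}

\section{Introduction}

A real symmetric matrix $X$ is {\it copositive} if $t^\top Xt\geq 0$ for all non-negative vectors $t$. Many hard quadratic and combinatorial problems can be written as linear problems over the cone of such matrices \cite{Bomze}. The stability number of a graph is a classical example \cite{Klerk}.

The faces of this cone are studied through the {\it zeros} and {\it minimal zeros} of its elements \cite{Dic2013,H1}. Kostyukova and Tchemisova \cite{KT} arranged the minimal zeros of $X$ into a graph $G(X)$. They proved that its maximal cliques give the unique shortest representation of the set of normalized zeros as a union of polytopes, and later applied this representation to faces of the completely positive cone \cite{KT26}.

It is also shown in \cite{KT} that every graph is of the form $G(X)$. That construction spends one row of $X$ on each vertex. A matrix can, however, have exponentially many minimal zeros, which suggests the following question.

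\medskip
{\it What is the least order $\ord(G)$ of a copositive matrix whose minimal zeros graph is $G$? In particular, how sparse must $G$ be to guarantee that far fewer rows than vertices suffice?}
\medskip

We know of no earlier study of this parameter. The closest results concern {\it boxicity}, the least dimension in which $G$ is an intersection graph of axis-parallel boxes. Boxicity is a lower bound for $\ord(G)$ (see section 6), and Esperet \cite{Esperet} proved that its maximum over graphs with $m$ edges is $\Theta(\sqrt{m\log m})$. Thus, for graphs with $m$ edges and no isolated vertices, \cite{Esperet} and \cite{KT} place the largest value of $\ord(G)$ between $\Omega(\sqrt{m\log m})$ and $2m$.

Our main purpose is to prove that the true exponent is $2/3$. Every graph with $n$ vertices and $m$ edges satisfies $\ord(G)=O((n+m)^{2/3})$, while some graphs with $n^{3/2+o(1)}$ edges need order $(1-o(1))n$.

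Section 2 fixes the notation. In section 3, we construct matrices of small order. In section 4, we show how the cliques of $G(X)$ restrict the linear structure of the minimal zeros. Section 5 derives the lower bounds and the two main theorems. In section 6, we show that the exponent falls to $1/2$ if additional minimal zeros are allowed, and we give an example.

\section{Problem statement and notation}

For $p\geq1$, let $\cop$ be the cone of copositive $p\times p$ matrices, let $P:=\{1,\dots,p\}$, and let $e_k$, $k\in P$, be the standard basis of $\mathbb R^p$. The support $\supp(t)$ of a vector is the set of indices of its non-zero entries. For $Q\subset P$, we write $X(Q)$ for the corresponding principal submatrix, and $\corank X(Q):=|Q|-{\rm rank}\,X(Q)$.

A {\it zero} of $X\in\cop$ is a non-zero vector $\tau\geq{\bf 0}$ with $\tau^\top X\tau=0$. It is {\it normalized} if $\|\tau\|_1=1$, and {\it minimal} if no zero has support strictly contained in $\supp(\tau)$. Since a zero minimizes the quadratic form over the orthant,
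\begin{equation}\label{kkt}
X\tau\geq{\bf 0},\qquad e_k^\top X\tau=0\quad\forall k\in\supp(\tau).
\end{equation}
We use two further known facts.

\begin{lemma}[\cite{Dic2013}, Lemma 2.4; \cite{H1}, Corollary 3.4]\label{known}
If $\tau$ is a zero of $X\in\cop$, then $X(\supp(\tau))$ is positive semidefinite, and $\tau$ is a finite sum of minimal zeros.
\end{lemma}

Let $\{\tau(j),\,j\in J\}$ be the finite set of normalized minimal zeros of $X$. The {\it minimal zeros graph} $G(X)$ has vertex set $J$, and distinct $i,j\in J$ are adjacent if and only if $\tau(i)^\top X\tau(j)=0$. For a graph $G$ with at least one vertex, set
$$\ord(G):=\min\{p:\ G\cong G(X)\mbox{ for some }X\in\cop\}.$$
The adjacency matrix of the complement of $G$ shows that $\ord(G)$ is at most the number of vertices \cite{KT}. The problem is to estimate
\begin{align*}
F(n,m)&:=\max\{\ord(G):\ G\mbox{ has at most $n$ vertices and at most $m$ edges}\},\\
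F_{\deg}(n,\Delta)&:=\max\{\ord(G):\ G\mbox{ has $n$ vertices, all of degree at most $\Delta$}\}.
\end{align*}

We denote by $\omega(G)$ the largest size of a clique, and by $N[j]$ the set consisting of a vertex $j$ and its neighbours. The empty set counts as a clique. The symbol $\log$ means $\log_2$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Constructing matrices of small order}

Call a finite system of equations in {\it non-negative} variables $t_1,\dots,t_p$ {\it admissible} if each equation has the form $a^\top t=0$ with $a\in\mathbb Z^p$, or $t_kt_q=0$ with $k\neq q$. Its matrix $X$ is defined by
$$t^\top Xt=\sum(a^\top t)^2+2\sum t_kt_q,$$
where the sums run over the equations. This integer matrix is the sum of a positive semidefinite and a non-negative matrix. Hence it is copositive, and its zeros are exactly the non-zero solutions of the system.

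A {\it selector} for a non-empty finite set $A$ is an admissible system together with pairwise non-proportional non-zero vectors $z(j)$, $j\in A$, whose non-negative multiples are exactly its solutions. Its {\it size} is the number of variables. A function $\phi:A\to\mathbb Z$ is an {\it output} if there is an integer vector $c$ with $\phi(j)=c^\top z(j)$ for all $j\in A$. Integer combinations of outputs are outputs. A singleton has a selector of size 1, with no equations, for which every integer function is an output.

The next lemma adapts the splitting of a table into rows and columns that is familiar from multiplicative complexity (see {\it e.g.} \cite{Boyar}).

\begin{lemma}\label{selector}
Let $\phi_1,\dots,\phi_\ell:A\to\mathbb Z$ and $\pi_1,\dots,\pi_\rho:A\to\{1,\dots,h\}$, where $\ell\geq0$, $\rho\geq1$. There is a selector for $A$ of size
$$O\big(\sqrt{|A|(\ell+\rho)}+\ell+\rho h\big)$$
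whose outputs include all $\phi_r$ and the indicators of all the sets $\pi_\nu^{-1}(\gamma)$.
\end{lemma}

{\bf Proof.} Put $L:=\ell+\rho$ and $\phi_{\ell+\nu}:=\pi_\nu$, and choose an integer $K$ bounding all $|\phi_r|$. Place the elements of $A$ in distinct cells $(\alpha,\beta)$ of an array with $b:=\lceil\sqrt{|A|/L}\,\rceil$ columns and $a:=\lceil|A|/b\rceil$ rows. Extend the functions by zero to the empty cells.

Take variables $x_\alpha$ for the rows and $y_\beta$ for the columns, and abbreviate $\lambda:=\sum_\alpha x_\alpha$. Impose $\sum_\beta y_\beta=\lambda$ and
$$x_\alpha x_{\alpha'}=0\ \ (\alpha\neq\alpha'),\qquad y_\beta y_{\beta'}=0\ \ (\beta\neq\beta'),\qquad x_\alpha y_\beta=0\ \ \mbox{for empty cells}.$$
For $r\leq L$ and $\beta\leq b$, take variables $w_r,\bar w_r,s_{r\beta},\bar s_{r\beta}$ and impose
\begin{gather*}
w_r+\bar w_r=K\lambda,\qquad
w_r-\bar w_r-\sum_\alpha\phi_r(\alpha,\beta)x_\alpha=s_{r\beta}-\bar s_{r\beta},\\
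s_{r\beta}\bar s_{r\beta}=y_\beta s_{r\beta}=y_\beta\bar s_{r\beta}=0.
\end{gather*}
For $\nu\leq\rho$ and $\gamma\leq h$, take variables $u_{\nu\gamma}$ and impose
$$u_{\nu\gamma}u_{\nu\gamma'}=0\ \ (\gamma\neq\gamma'),\qquad\sum_\gamma u_{\nu\gamma}=\lambda,\qquad\sum_\gamma\gamma u_{\nu\gamma}=w_{\ell+\nu}-\bar w_{\ell+\nu}.$$

If $\lambda=0$, all variables vanish. If $\lambda=1$, then $x$ and $y$ are the unit vectors of a cell $(\alpha,\beta)$ occupied by some $j\in A$. For this column $s_{r\beta}=\bar s_{r\beta}=0$, so $w_r=(K+\phi_r(j))/2$ and $\bar w_r=(K-\phi_r(j))/2$. In every other column, $s$ and $\bar s$ must be the positive and negative parts of their prescribed difference. Finally, $u_{\nu\gamma}$ equals 1 for $\gamma=\pi_\nu(j)$ and 0 otherwise.

These values satisfy all the equations. Thus every $j\in A$ gives exactly one solution $z(j)$ with $\lambda=1$. The required outputs are $w_r-\bar w_r$ and $u_{\nu\gamma}$, and the size is $a+b+2L+2bL+\rho h$. $\ \Box$

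\medskip

Suppose now that the vertex set $J$ of a graph $G$ is partitioned into independent sets, called {\it parts}, and that each part has a selector. A {\it test} is a pair $(f,g)$ of non-negative functions on $J$ whose restrictions to every part are outputs, and such that
$$f(i)g(j)=0\quad\mbox{whenever }i\in N[j].$$
The test {\it separates} $i$ and $j$ if $f(i)g(j)+f(j)g(i)>0$.

\begin{lemma}\label{assembly}
Suppose that the selectors have total size $p_0$, and that any two non-adjacent vertices from different parts are separated by one of $r$ given tests. Then $G\cong G(X)$ for the matrix $X$ of an admissible system with $p_0+2r$ variables.
\end{lemma}

{\bf Proof.} Write the selectors in disjoint sets of variables. For each test $(f,g)$, add two variables $\xi,\eta$. Equate $\xi$ to the sum, over all parts, of the linear forms producing $f$, do the same for $\eta$ and $g$, and impose $\xi\eta=0$.

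Let $\hat z(j)$ be the vector equal to $z(j)$ on the selector of the part of $j$, equal to zero on the other selectors, and with $\xi=f(j)$, $\eta=g(j)$ for each test. Without the equations $\xi\eta=0$, the solutions are the vectors
\begin{equation}\label{sol}
\sum_{j\in I}\lambda_j\hat z(j),\qquad\lambda_j>0,
\end{equation}
where $I$ has at most one vertex in each part. The equations $\xi\eta=0$ say that $f(i)g(j)=0$ for all $i,j\in I$ and all tests. This holds if and only if $I$ is a clique.

The product $\hat z(i)^\top X\hat z(j)$ vanishes if and only if all non-negative combinations of $\hat z(i)$ and $\hat z(j)$ are solutions. For vertices in different parts, this means that they are adjacent. For distinct vertices of one part it is impossible, since the solutions of a selector form finitely many rays. Hence
\begin{equation}\label{adj}
\hat z(i)^\top X\hat z(j)=0\iff i\in N[j].
\end{equation}

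A zero (\ref{sol}) with $|I|\geq2$ is not minimal. A zero with support contained in $\supp(\hat z(j))$ is a multiple of some $\hat z(i)$ with $i$ in the part of $j$, and then (\ref{kkt}) and (\ref{adj}) give $i=j$. So the minimal zeros are exactly the positive multiples of the vectors $\hat z(j)$, and (\ref{adj}) yields $G(X)\cong G$. $\ \Box$

\medskip

The parts will come from a weak form of frugal colouring (cf. \cite{Hind}).

\begin{lemma}\label{frugal}
Let $G$ have at most $n$ vertices, where $n\geq5$. Let $1\leq d\leq n$ be an integer, and let $W$ be a set of vertices of degree at most $d$. Then $W$ can be partitioned into at most $2d$ independent sets so that every vertex of $G$ of degree at most $d$ has at most $3\log n$ neighbours in each of them.
\end{lemma}

{\bf Proof.} Colour the vertices of $W$ one at a time, choosing uniformly among those of $2d$ colours not yet used on a neighbour. At every step, a given colour has conditional probability at most $1/d$. With $q:=\lfloor3\log n\rfloor+1$, the probability of failure is therefore at most
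$$2dn\binom dq d^{-q}\leq\frac{2n^2}{q!}\leq\frac{2n^2}{2^{q-1}}\leq\frac4n<1.\quad\Box$$

In the next two proofs, vertices are hashed into buckets, as in a Bloom filter \cite{Bloom}. The first proof also encodes neighbourhoods by squared polynomials, as is done for the faces of cyclic polytopes \cite{Gale}.

\begin{proposition}\label{upper}
If $G$ has at most $m$ vertices and at most $m$ edges, then $\ord(G)=O(m^{2/3})$.
\end{proposition}

{\bf Proof.} We may assume that $m$ is large. Let $h$ be the power of two with $m^{1/3}\leq h<2m^{1/3}$.

{\it Parts.} Call a vertex {\it high} if its degree exceeds $h$, and {\it low} otherwise. Each of the at most $2m/h$ high vertices forms its own part. For $d=1,2,4,\dots,h$, let $J_d$ consist of the vertices with degree in $(d/2,d]$, the isolated vertices being added to $J_1$. Then $|J_d|\leq4m/d$. Split $J_d$ into at most $2d$ parts by Lemma \ref{frugal} with $n=m$. The low vertices form at most $4h$ parts in total.

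{\it Buckets.} Choose independent uniformly random maps $\pi_1,\dots,\pi_7$ from the low vertices to $\{1,\dots,h\}$. A {\it $\nu$-bucket} is either a singleton consisting of a high vertex, or a non-empty set $A\cap\pi_\nu^{-1}(\gamma)$, where $A$ is a part of low vertices. For each $\nu$, the $\nu$-buckets partition $J$, and there are at most $2m/h+4h^2$ of them. We claim that the maps can be fixed so that the following holds.

\medskip
$(*)$ If $i$ and $j$ are non-adjacent, lie in different parts, and $\deg i\geq\deg j$, then some bucket contains $i$ and is disjoint from $N[j]$.
\medskip

This is clear for high $i$. If $i\in J_d$, then $\deg j\leq d$, so at most $3\log m$ elements of $N[j]$ lie in the part of $i$. Hence the $\nu$-bucket of $i$ meets $N[j]$ with probability at most $3h^{-1}\log m$. Since $m^2(3h^{-1}\log m)^7<1$ for large $m$, the claim follows.

{\it Selectors and tests.} Label the $\nu$-buckets by distinct integers, and let $\sigma_\nu(i)$ be the label of the one containing $i$. Consider the polynomials
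$$\Phi_{\nu,j}(\theta):=\prod_{i\in N[j]}(\theta-\sigma_\nu(i))^2,\qquad j\in J.$$
For $j\in J_d$, they have degree at most $2d+2$. On each part $A\subset J_d$, apply Lemma \ref{selector} to the maps $\pi_\nu$ and to the $7(2d+3)$ coefficients of these polynomials, regarded as functions of $j$. This gives a selector of size $O(\sqrt{|A|d}+h)$. The high vertices receive selectors of size 1.

For the $\nu$-bucket $B$ with label $\theta$, let $f$ be its indicator and put $g(j):=\Phi_{\nu,j}(\theta)$. Both functions are non-negative and are outputs on every part. Moreover, $g(j)>0$ if and only if $B\cap N[j]=\emptyset$. Thus $(f,g)$ is a test, and by $(*)$ these $O(m^{2/3})$ tests satisfy the hypothesis of Lemma \ref{assembly}.

By the Cauchy--Schwarz inequality, the total size of the selectors is at most
$$\frac{2m}h+\sum_{d=1,2,4,\dots,h}O\big(\sqrt{2d\cdot|J_d|\cdot d}+dh\big)=O\Big(\frac mh+\sqrt{mh}+h^2\Big)=O(m^{2/3}).$$
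Lemma \ref{assembly} completes the proof. $\ \Box$

\begin{proposition}\label{upperdeg}
For $n\geq5$ and $1\leq\Delta\leq n$, we have $F_{\deg}(n,\Delta)=O(\sqrt{n\Delta}\,\log^2n)$.
\end{proposition}

{\bf Proof.} Let $G$ have $n$ vertices and maximum degree at most $\Delta$. Apply Lemma \ref{frugal} with $W=J$ and $d=\Delta$, and subdivide the resulting sets into at most $3\Delta$ parts of size at most $q:=\lceil n/\Delta\rceil$. Put $h:=\lceil24\sqrt q\log n\rceil$ and $\rho:=\lceil3\log n\rceil$. Choose independent uniformly random maps $\pi_1,\dots,\pi_\rho:J\to\{1,\dots,h\}$. The $\nu$-buckets are the non-empty sets $A\cap\pi_\nu^{-1}(\gamma)$, where $A$ is a part.

Let $i$ and $j$ be non-adjacent vertices from different parts. There are at most $3q\log n$ edges between these parts, and at most $6\log n$ of them contain $i$ or $j$. Hence an edge joins the $\nu$-buckets of $i$ and $j$ with probability at most
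$$\frac{6\log n}h+\frac{3q\log n}{h^2}<\frac12.$$
As $n^22^{-\rho}<1$, we can fix the maps so that, for every such pair, there is a $\nu$ for which no edge joins the two buckets.

Take the selectors of Lemma \ref{selector} with $\ell=0$. For each $\nu$-bucket $B$, let $f$ be its indicator, and let $g$ be the sum of the indicators of the other $\nu$-buckets that have no edge to $B$. These are at most $3\Delta\rho h$ tests, and Lemma \ref{assembly} gives
$$\ord(G)=O\big(\Delta(\sqrt{q\rho}+\rho h)\big)=O(\sqrt{n\Delta}\,\log^2n).\quad\Box$$

\section{Cliques and the linear structure of minimal zeros}

From now on, $X$ is an arbitrary real copositive matrix. For a clique $I$ of $G(X)$, denote
$$P_*(I):=\bigcup_{j\in I}\supp(\tau(j)).$$
For maximal cliques, the non-negative kernel vectors of $X(P_*(I))$ were described in \cite{KT}. The same argument bounds the corank of every principal submatrix.

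\begin{lemma}\label{corank}
For every clique $I$ of $G(X)$ and every $Q\subset P$,
$$\corank X(Q)\leq\omega(G(X))+|Q\setminus P_*(I)|.$$
\end{lemma}

{\bf Proof.} The case $I=\emptyset$ is trivial. Otherwise, $\sum_{j\in I}\tau(j)$ is a zero with support $P_*:=P_*(I)$. By Lemma \ref{known} and (\ref{kkt}), the matrix $X(P_*)$ is positive semidefinite and its kernel contains a positive vector. The kernel is therefore spanned by its non-negative elements. By Lemma \ref{known} again, it is spanned by the restrictions of the normalized minimal zeros supported in $P_*$. All these restrictions lie in the kernel, so the corresponding vertices form a clique. Hence $\corank X(P_*)\leq\omega(G(X))$.

Passing to a principal submatrix of a positive semidefinite matrix cannot increase the corank. Consequently,
$${\rm rank}\,X(Q)\geq{\rm rank}\,X(Q\cap P_*)\geq|Q\cap P_*|-\omega(G(X)).\quad\Box$$

We will apply this lemma to cliques of many different sizes. Given integers $1\leq b\leq n$, call the numbers $a\in\{2b,4b,8b,\dots\}$ with $a\leq n$ the {\it scales}. There are at most $\log n$ of them. A graph with $n$ vertices is {\it $b$-spread} if, for every scale $a$, it has a list of $a^2/b$ cliques (repetitions allowed) such that
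\begin{equation}\label{spread}
\begin{array}{c}\mbox{every set of at least $a$ vertices is disjoint}\\ \mbox{from fewer than $a$ members of the list.}\end{array}
\end{equation}
Adding edges preserves this property.

\begin{lemma}\label{exist}
For $n\geq5$ and $1\leq b\leq n$, there is a $b$-spread graph with $n$ vertices and maximum degree at most $100\,(n/b)\log^3n$.
\end{lemma}

{\bf Proof.} Start with $N:=2n$ vertices. For each scale $a$, choose $a^2/b\leq N^2$ independent random sets, each formed by $\kappa_a:=\lceil4(N/a)\ln N\rceil$ independent uniform draws of a vertex. The probability that some set of $a$ vertices is disjoint from $a$ of them is at most
$$N^a\cdot N^{2a}\cdot(1-a/N)^{\kappa_aa}\leq N^{-a}.$$
These bounds sum to less than 1, so there is a choice satisfying (\ref{spread}) at all scales. Turn every chosen set into a clique. Since $\kappa_a\leq5(N/a)\ln N$ and $\ln N\leq\log n$, the sum of the degrees is at most
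$$\sum_a\frac{a^2}b\,\kappa_a^2\leq\frac{100\,n^2\log^3n}b.$$
Keep the $n$ vertices of smallest degree, and intersect the cliques with this set. Property (\ref{spread}) is preserved, and the degree bound follows. $\ \Box$

\medskip

The following proposition is the main step towards the lower bounds.

\begin{proposition}\label{sparse}
Let $X\in\cop$, and let $V\subset J$ be a set of $n$ vertices inducing a $b$-spread subgraph of $G(X)$. Let $Z$ be the $p\times n$ matrix with columns $\tau(j)$, $j\in V$. Then the row space of $Z$ has a basis whose total number of non-zero entries is at most
$$n\,\omega(G(X))+pb(\log n+2).$$
\end{proposition}

{\bf Proof.} Put $\omega:=\omega(G(X))$. Let $R$ be the row space of $Z$, let $R_x$ be the span of the vectors of $R$ with at most $x$ non-zero entries, and let $c(x):=\dim R-\dim R_x$. The function $c$ is non-increasing, $c(0)\leq p$, and $c(n)=0$. Let us show that
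\begin{equation}\label{codim}
c(a)\leq\omega+pb/a\quad\mbox{for every scale }a.
\end{equation}

For $k\in P$, the vectors $e_k^\top Z$ and $(Xe_k)^\top Z$ belong to $R$. By (\ref{kkt}), their supports are
$$U_k:=\{j\in V:\tau_k(j)>0\},\qquad W_k:=\{j\in V:e_k^\top X\tau(j)>0\}.$$
Fix a scale $a$ with its list of $a^2/b\geq2a$ cliques, and set $Q:=\{k\in P:|U_k|\geq a\}$.

First, $|W_k|<a$ for all $k\in Q$. Otherwise, by (\ref{spread}), some clique of the list contains vertices $i\in U_k$ and $j\in W_k$, possibly equal. Then (\ref{kkt}) gives the contradiction
$$0=\tau(i)^\top X\tau(j)\geq\tau_k(i)\,e_k^\top X\tau(j)>0.$$

Second, for a clique $I$ of the list, $k\notin P_*(I)$ means that $I\cap U_k=\emptyset$. For each $k\in Q$, this happens for fewer than $a$ members of the list. By averaging, some $I$ satisfies $|Q\setminus P_*(I)|\leq pb/a$. Lemma \ref{corank} yields $\corank X(Q)\leq\omega+pb/a$.

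Now the vectors $e_k$, $k\notin Q$, and $Xe_k$, $k\in Q$, span a subspace of $\mathbb R^p$ of codimension $\corank X(Q)$. The surjection $\xi\mapsto\xi^\top Z$ from $\mathbb R^p$ onto $R$ sends each of them to a vector with fewer than $a$ non-zero entries. This proves (\ref{codim}).

Build a basis of $R$ by extending, for $x=1,\dots,n$ in turn, a basis of $R_{x-1}$ to a basis of $R_x$ with vectors having at most $x$ non-zero entries. At most $c(x)$ vectors of the final basis have more than $x$ non-zero entries. So the total number of non-zero entries is at most $\sum_{x=0}^{n-1}c(x)$.

The terms with $x<2b$ contribute at most $2pb$. Every other $x$ lies in $[a,2a)$ for exactly one scale $a$, and then $c(x)\leq\omega+pb/a$. These terms contribute at most $n\omega+pb\log n$. $\ \Box$

\section{Lower bounds and the worst-case order}

We now count the graphs compatible with a sparse basis. Counting through sparse bases was used for the minrank of random graphs by Golovnev, Regev and Weinstein \cite{GRW}, and over arbitrary fields by Alon et al.\ \cite{Alon}. In those papers the sparsity comes from the prescribed zero pattern, whereas here it is supplied by Proposition \ref{sparse}.

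R\'onyai, Babai and Ganapathy \cite{RBG} proved that a vector of $K$ real polynomials of degree at most $d$ in $M$ variables has at most
\begin{equation}\label{rbg}
\binom{Kd+M}M\leq(Kd+1)^M
\end{equation}
different supports as the variables range over $\mathbb R^M$. We also need the following variant, which we prove by their method.

\begin{lemma}\label{count}
Let $r,s,q,L,n$ be positive integers. Consider the tuples $S=(S_1,\dots,S_L)$ of $q$-element subsets of $\{1,\dots,n\}$ for which there is a real $r\times n$ matrix $B$, with at most $s$ non-zero entries, whose row space contains vectors with supports $S_1,\dots,S_L$. The number of such tuples is at most
$$(rn)^s(Lq+1)^s\binom{r+q-1}q^L.$$
\end{lemma}

{\bf Proof.} Fix one of the $(rn)^s$ sequences of $s$ positions, and consider only matrices $B$ vanishing elsewhere. Regard the entries in these positions, and the entries of $y_1,\dots,y_L\in\mathbb R^r$, as variables. For each tuple $S$ that occurs, choose a point at which $\supp(y_l^\top B)=S_l$ for all $l$, and put
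$$\Psi_S:=\prod_{l=1}^L\ \prod_{j\in S_l}(y_l^\top B)_j.$$
At the point chosen for $S'$, the polynomial $\Psi_S$ is non-zero if and only if $S_l\subset S'_l$ for all $l$, that is, $S=S'$. Hence these polynomials are linearly independent. They are homogeneous of degree $q$ in each $y_l$ and have degree at most $Lq$ in each entry of $B$. Such polynomials form a space of dimension at most $(Lq+1)^s\binom{r+q-1}q^L$. $\ \Box$

\begin{proposition}\label{lower}
Let $0<\varepsilon<1$. For every sufficiently large $N$, there is a graph $G$ with $N$ vertices and at most $5000\,\varepsilon^{-2}N^{3/2}\log^3N$ edges such that $\ord(G)>(1-\varepsilon)N$.
\end{proposition}

{\bf Proof.} Set
\begin{gather*}
L:=\lceil4000\,\varepsilon^{-2}\sqrt N\log^3N\rceil,\qquad n:=N-L,\qquad b:=\lceil\sqrt N\log N\rceil,\\
q:=\lceil\varepsilon N/4\rceil,\qquad r:=\lfloor(1-\varepsilon)N\rfloor,\qquad s:=\lfloor102\,N^{3/2}\log^2N\rfloor.
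\end{gather*}
For large $N$ we have $L\leq\varepsilon N/4$, and therefore
\begin{equation}\label{ratio}
r+q-1\leq(1-3\varepsilon/4)N\leq(1-\varepsilon/2)n.
\end{equation}

By Lemma \ref{exist}, there is a $b$-spread graph $H$ on $V=\{1,\dots,n\}$ with maximum degree at most $100\sqrt N\log^2N$. For a tuple $S=(S_1,\dots,S_L)$ of $q$-element subsets of $V$, form $G_S$ by adding to $H$ pairwise non-adjacent vertices $v_1,\dots,v_L$ and joining $v_l$ to all of $V\setminus S_l$. This graph has $N$ vertices and at most $LN+50N^{3/2}\log^2N$ edges, which is within the stated bound. Also,
$$\omega(G_S)\leq100\sqrt N\log^2N+2.$$

Suppose that $G_S\cong G(X)$ with $X\in\cop$ and $p\leq r$, and index the minimal zeros by the vertices of $G_S$. For the set $V$, the bound of Proposition \ref{sparse} is at most $(101+o(1))N^{3/2}\log^2N\leq s$. After adding zero rows to the basis, we obtain an $r\times n$ matrix $B$ with at most $s$ non-zero entries and the same row space as $Z$. This space contains the vectors
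$$(X\tau(v_l))^\top Z=\big(\tau(v_l)^\top X\tau(j),\ j\in V\big),\qquad l=1,\dots,L,$$
whose supports are exactly $S_1,\dots,S_L$.

By Lemma \ref{count} and (\ref{ratio}), the proportion of such tuples among all $\binom nq^L$ tuples is at most
\begin{align*}
N^{4s}(1-\varepsilon/2)^{qL}&\leq\exp\big(4s\ln N-\varepsilon^2NL/8\big)\\
&\leq\exp\big((408-500)N^{3/2}\log^3N\big)<1.
\end{align*}
Hence $\ord(G_S)\geq r+1>(1-\varepsilon)N$ for some $S$. $\ \Box$

\medskip

We can now answer the question of the introduction.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for all $m\geq n\geq2$,
$$c\,\min\Big\{n,\ \frac{m^{2/3}}{\log^2m}\Big\}\ \leq\ F(n,m)\ \leq\ \min\{n,\ Cm^{2/3}\}.$$
\end{theorem}

{\bf Proof.} The upper bound follows from \cite{KT} and Proposition \ref{upper}. For the lower bound, put $N:=\lfloor\min\{n,\,10^{-3}m^{2/3}/\log^2m\}\rfloor$. If $N$ is large enough for Proposition \ref{lower} with $\varepsilon=1/2$, we obtain a graph $G$ with $N\leq n$ vertices, at most $20000\,N^{3/2}\log^3N\leq m$ edges, and $\ord(G)>N/2$. Otherwise $N$ is bounded by an absolute constant, and $F(n,m)\geq1$ suffices. $\ \Box$

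\medskip

The graphs $G_S$ contain vertices of very large degree. When all degrees are restricted, the answer is different.

\begin{theorem}\label{degree}
There are absolute constants $c,C>0$ such that, for all sufficiently large $n$ and all integers $\Delta$ with $n^{1/3}\leq\Delta\leq n$,
$$c\,\frac{\sqrt{n\Delta}}{\log^6n}\ \leq\ F_{\deg}(n,\Delta)\ \leq\ C\sqrt{n\Delta}\,\log^2n.$$
\end{theorem}

{\bf Proof.} The upper bound is Proposition \ref{upperdeg}. For the lower bound, put
$$r:=F_{\deg}(n,\Delta)\leq n,\qquad b:=\Big\lceil\frac{10^5n\log^4n}\Delta\Big\rceil\leq n,\qquad D:=\frac\Delta{1000\log n}.$$
Lemma \ref{exist} gives a $b$-spread graph $H$ on $n$ vertices with maximum degree at most $D$. Let $H'$ be a $\lfloor\Delta/2\rfloor$-regular bipartite graph on $2\lfloor n/2\rfloor$ of these vertices. For large $n$, at least $n\Delta/5$ edges of $H'$ are not in $H$. So there are at least $2^{n\Delta/5}$ labelled graphs $G$ with $H\subset G\subset H\cup H'$.

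Each of them is $b$-spread and has maximum degree at most $\Delta$. Since $H'$ is bipartite, each clique of $G$ is a union of two cliques of $H$, whence $\omega(G)\leq2(D+1)$.

Realize such a graph by a matrix $X$ of order at most $r$, and apply Proposition \ref{sparse} with $V=J$. We get $Z=AB$, where $B$ is an $r\times n$ matrix with at most
$$s:=\lfloor2n(D+1)+rb(\log n+2)\rfloor$$
non-zero entries. Thus $Z^\top XZ=B^\top YB$ with the $r\times r$ matrix $Y:=A^\top XA$, and the support of $B^\top YB$ determines $G$.

The non-zero entries of $B$ lie in one of at most $n^{2s}$ sequences of $s$ positions. For a fixed sequence, the $n^2$ entries of $B^\top YB$ are polynomials of degree at most 3 in at most $s+r^2$ variables. By (\ref{rbg}),
$$2^{n\Delta/5}\leq n^{2s}(3n^2+1)^{s+r^2}\leq n^{5s+3r^2}.$$
Since $10n(D+1)\log n\leq n\Delta/10$ for large $n$, it follows that
$$n\Delta/10\leq5rb(\log n+2)\log n+3r^2\log n.$$
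Therefore $r=\Omega(\Delta^2/\log^6n)$ or $r=\Omega(\sqrt{n\Delta/\log n})$. It remains to note that $\Delta^2\geq\sqrt{n\Delta}$ when $\Delta\geq n^{1/3}$. $\ \Box$

\medskip

In particular, Propositions \ref{upper} and \ref{lower} locate the point at which the construction of \cite{KT} becomes optimal:
\begin{itemize}
\item every graph with $n$ vertices and $o(n^{3/2})$ edges is the minimal zeros graph of an integer matrix of order $o(n)$, which is the sum of a positive semidefinite and a non-negative matrix;
\item some graphs with $n$ vertices and $n^{3/2+o(1)}$ edges require order $(1-o(1))n$, even if all real copositive matrices are allowed.
\end{itemize}

\section{Some remarks}

Let us first justify the comparison with boxicity. Assign to a vertex $j$ of $G(X)$ the box in $\mathbb R^p$ whose $k$-th side is $\{1\}$ if $\tau_k(j)>0$, is $\{0\}$ if $e_k^\top X\tau(j)>0$, and is $[0,1]$ otherwise. By (\ref{kkt}), this is well defined, and the boxes of $i$ and $j$ are disjoint exactly when $\tau(i)^\top X\tau(j)>0$. Hence the boxicity of $G$ is at most $\ord(G)$.

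Boxicity does not increase on passing to induced subgraphs. The next proposition shows that no lower bound on $\ord(G)$ with this property could reach the exponent $2/3$. Its proof follows the random covering arguments used for boxicity \cite{Adiga,Esperet}.

\begin{proposition}\label{induced}
Every graph with at most $m$ vertices and at most $m$ edges, $m\geq2$, is an induced subgraph of $G(X)$ for a copositive matrix $X$ of order $O(\sqrt m\log m)$.
\end{proposition}

{\bf Proof.} Let $X$ be the matrix of order $3r+1$ of the admissible system
$$x_k+y_k+w_k=\lambda,\qquad x_ky_k=0,\qquad k=1,\dots,r.$$
Up to scaling, its minimal zeros are the vectors in which $\lambda=1$ and each triple $(x_k,y_k,w_k)$ is a standard basis vector. Two of them are non-adjacent if and only if, for some $k$, one has $x_k=1$ and the other has $y_k=1$.

Given vertex sets $A_1,\dots,A_r$ of the graph, assign to a vertex $j$ the minimal zero with $x_k=1$ if $j\in A_k$, with $y_k=1$ if $A_k\cap N[j]=\emptyset$, and with $w_k=1$ otherwise. Adjacent vertices receive equal or adjacent zeros. Vertices $i,j$ receive distinct non-adjacent zeros whenever some $A_k$ contains $i$ and misses $N[j]$.

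Put $d:=\lceil\sqrt m\,\rceil\geq2$. As the sets $A_k$, take the singletons of the at most $2\sqrt m$ vertices of degree at least $d$, and $\lceil12d\ln m\rceil$ independent random sets, each containing every vertex independently with probability $1/d$. The singletons serve all non-adjacent pairs containing a vertex of degree at least $d$. Any other non-adjacent pair is served by a given random set with probability at least $d^{-1}(1-1/d)^d\geq1/(4d)$. As $m^2e^{-3\ln m}<1$, some choice serves all pairs.

Finally, add $\lceil\log m\rceil$ triples in which the choice between $x_k=1$ and $w_k=1$ records a binary label of the vertex. This makes the assignment injective. $\ \Box$

\medskip

Thus the graphs of Proposition \ref{lower} occur as induced subgraphs in order $N^{3/4+o(1)}$, although their exact realization needs order $(1-\varepsilon)N$. The difference is the cost of excluding all other minimal zeros.

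Our results leave open the power of the logarithm in Theorem \ref{main} and the growth of $F_{\deg}(n,\Delta)$ for $\Delta<n^{1/3}$. The graphs giving the lower bounds are not explicit. We end with a small instance in which the order is less than the number of vertices.

\medskip

{\bf Example.} The admissible system $t_1+t_2+t_3=t_4+t_5+t_6$, $t_1t_3=t_4t_6=0$ has the matrix
{\small$$X=\begin{pmatrix}
1&1&2&-1&-1&-1\\
1&1&1&-1&-1&-1\\
2&1&1&-1&-1&-1\\
-1&-1&-1&1&1&2\\
-1&-1&-1&1&1&1\\
-1&-1&-1&2&1&1
\end{pmatrix}.$$}
Its normalized minimal zeros are the nine vectors $(e_k+e_{3+q})/2$, where $k,q\in\{1,2,3\}$. Distinct pairs $(k,q)$ and $(k',q')$ are adjacent if and only if $|k-k'|\leq1$ and $|q-q'|\leq1$. Hence $G(X)$ is the graph of king's moves on a $3\times3$ board, realized in order 6. Its four maximal cliques correspond to four squares, whose union is the set of normalized zeros of $X$.

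\end{document}
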